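\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbf R}
\newcommand{\E}{\mathbf E}
\newcommand{\X}{\mathcal X}
\newcommand{\XM}{\mathcal X^{\mathsf M}}
\newcommand{\XU}{\mathcal X^{\mathsf U}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newenvironment{pf}[1][Proof]{\par\noindent\textbf{#1: }}{ $\blacksquare$\par\medskip}

\begin{document}

\begin{center}
\Large\textsc{The Price of Irrelevant Sources in Synthetic Decomposition}

\medskip\normalsize Claude. Autonomous unpublished manuscript
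\end{center}

\begin{quote}\small
\textsc{Abstract.} Synthetic decomposition predicts the outcome of a new policy by writing a target population's response curve as a convex combination of those of $K$ source populations. We determine how accurate such a prediction can be when $K$ is large. We assume $n$ bounded outcomes per population, covariate densities bounded above and below on their supports, a uniform target distribution, Sobolev curves of integer order $s>d/2$ in $d$ covariates, and Lipschitz stability of the prediction in the pre-policy fit. Suppose that $K_1$ sources have positive weight. For a fixed stability constant, the minimax absolute error is, up to powers of $\log(nK)$,
\[
n^{-\frac{2s}{4s+d}}+\Big(\tfrac1n\min\Big\{\log\tbinom K{K_1},\ n^{\frac d{2s+2d}}\Big\}\Big)^{1/2}.
\]
Thus a large pool costs only logarithmic factors when all of its members are relevant. Not knowing which members are relevant can cost a power of $n$, even if every source curve is known.

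\medskip
\noindent\textsc{Key words:} Synthetic Decomposition, Source Selection, Overfitting, Minimax Lower Bounds, Errors in Variables

\smallskip
\noindent\textsc{JEL Classification: C14, C44, C54}
\end{quote}

\section{Introduction}

A state that contemplates a minimum wage it has never had can look at places that have had one. There may be dozens of such states and hundreds of such local labor markets. An analyst who uses all of them has a better chance of reproducing her own state as a mixture of the others. She also has more ways of reproducing its sampling noise. Is the resulting loss of accuracy a defect of her estimator, or is it unavoidable?

Canen and Song (2023) formulate this prediction problem. The target's response curve is observed only on a \emph{matched group}, where the new policy produces values that have occurred before. They assume that the entire curve is a convex combination of $K$ source curves, fit the weights on the matched group, and use the sources for the rest. Their root-$n$ theory holds $K$ fixed and bounds the smallest eigenvalue of the sources' Gram matrix away from zero. In closing, they warn that a large pool may overfit and call for decision-theoretic guidance on choosing it.

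We compute the minimax risk, up to logarithmic factors, in a nonparametric version of their model. Each population supplies $n$ bounded outcomes at well-spread covariates, the target distribution is uniform, and the curves have integer Sobolev smoothness $s>d/2$. We replace the eigenvalue condition, which cannot hold uniformly as $K$ grows, by a stability condition: a weight's prediction error is at most $\Lambda$ times its misfit on the matched group. Call a source \emph{relevant} if its true weight is positive. For fixed $\Lambda$, there are two findings.

First, overfitting can be unavoidable. If $K_1$ of the sources are relevant, the risk contains a term governed by $\log\binom K{K_1}$, the information needed to list them. With $K=n$ sources, half of them relevant, the risk has exact order
\[
n^{-\frac{2s+d}{4s+4d}}(\log n)^{\frac d{4s+4d}}.
\]
The lower bound holds even when the source curves are known. It applies to every estimator, including those that select sources from the data.

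Second, the size of the pool is not itself the cause. An analyst who is told which sources are relevant attains the polynomially faster rate $(\log(nK)/n)^{2s/(4s+d)}$, however many of them there are and although each of their curves must be estimated. Least squares weights can miss this rate by a power of $n$. We construct an estimator that attains all our upper bounds without knowing $K_1$ or $\Lambda$. It is a benchmark, and it is not computationally efficient.

\medskip
\noindent\textbf{Related Literature} Canen and Song (2025) give inference on simplex-valued weights without a rank condition, for fixed $K$. Abadie (2021) cautions against large donor pools in synthetic control, and Ferman (2021) and Arkhangelsky et al.\ (2021) analyze particular estimators with many donors. The closest upper bounds that we know are those of Hirshberg (2021), who treats constrained least squares with noisy regressors and no eigenvalue condition. His bounds involve an approximate rank of the pool, and the split into a low-rank part and a remainder in our Lemma \ref{l:fit} is in the same spirit. To our knowledge, neither a minimax rate for this problem nor its dependence on the number of irrelevant sources has been established. The lower bounds of Chakraborty and Maity (2026) and Meng and Li (2026) concern a different transfer problem, in which each source has its own discrepancy from the target parameter.

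Convex aggregation (Tsybakov (2003), Bellec (2019)) estimates a whole curve from a known dictionary. Our slower exponent is the one that entropy bounds for convex hulls (Ball and Pajor (1990)) suggest for that task. Here a single stably identified average is already that hard. Cai and Low (2004) and Collier, Comminges and Tsybakov (2017) show that an unknown support makes linear functionals harder to estimate in Gaussian models.

Several of our tools are borrowed. The random-sign bound is Ingster's (see Ingster and Suslina (2003)). Moment matching follows Lepski, Nemirovski and Spokoiny (1999); Blanchard, Carpentier and Gutzeit (2018) apply it to convex hypotheses. Removing noise bias from a Gram matrix is familiar from Angrist and Krueger (1995) and Loh and Wainwright (2012). Our determinant criterion is a version of the optimal design of Kiefer and Wolfowitz (1960).

Section 2 gives the model and the main results. Section 3 presents the estimator and compares it with least squares. Section 4 concludes. The Supplemental Note contains the remaining proofs.

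\section{Counterfactual Predictions with Many Source Populations}

\subsection{The Target Population and the Source Pool}

After the policy, the target's covariate is uniform on $\X=[0,1]^d$. The matched group is $\XM=\{x\in\X:x_1\le1/2\}$, and the unmatched group is $\XU=\X\setminus\XM$. For instance, the policy may add $1/2$ to a covariate that used to range over $[-1/2,1/2]$. Let $m_k:\X\to[0,1]$ be the conditional average outcome in population $k$, where $k=0$ is the target and $k=1,\dots,K$ are the sources. Put $\theta_k=\int_\X m_k$. We wish to estimate $\theta_0$.

Fix integers $d\ge1$ and $s>d/2$, and a constant $B\ge2$. Write $\|f\|_{H^s}^2=\sum_{|\alpha|\le s}\int_\X(\partial^\alpha f)^2$.

\begin{assumption}[Sampling and Smoothness]\label{a:sample}
(i) We observe independent samples from populations $k=0,\dots,K$. Sample $k$ consists of $n$ i.i.d.\ pairs $(X_{ki},Y_{ki})$ with $Y_{ki}\in[0,1]$ and $\E[Y_{ki}\mid X_{ki}]=m_k(X_{ki})$.

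(ii) The support of $X_{ki}$ is $\X$ for $k\ge1$ and $\XM$ for $k=0$. On its support, $X_{ki}$ has an unknown density between $1/B$ and $B$.

(iii) $\|m_k\|_{H^s}\le B$ for all $k$.
\end{assumption}

Let $\ip\cdot\cdot$ and $\|\cdot\|$ be the inner product and norm of $L^2(\XM)$. For $w$ in the simplex $\Delta_{K-1}\subset\R^K$, define\footnote{Canen and Song (2023) use $m_0$ in place of $m(w)$ on the matched group when defining $\theta(w)$. The two definitions differ by at most $\rho(w)$, which changes $\Lambda$ below by at most one.}
\[
m(w)=\sum_{k=1}^Kw_km_k,\qquad\theta(w)=\sum_{k=1}^Kw_k\theta_k,\qquad\rho(w)=\|m(w)-m_0\|.
\]

\begin{assumption}[Synthetic Transferability]\label{a:transfer}
We have $m_0=m(w_0)$ on $\X$ for some $w_0\in\Delta_{K-1}$ with exactly $K_1$ positive entries.
\end{assumption}

We call these $K_1$ sources \textbf{\emph{relevant}} and the other $K_0=K-K_1$ sources \textbf{\emph{irrelevant}}.

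\begin{assumption}[Stability]\label{a:stable}
$|\theta(w)-\theta_0|\le\Lambda\rho(w)$ for all $w\in\Delta_{K-1}$.
\end{assumption}

\subsection{The Minimax Risk}

Throughout, $n\ge5$, $K\ge2$, $1\le K_1\le K$ and $\Lambda\ge1$. Let $\cR_n=\inf_{\hat\theta}\sup_P\E_P|\hat\theta-\theta_0|$, where the supremum is over all distributions that satisfy Assumptions \ref{a:sample}--\ref{a:stable}. Define
\begin{gather*}
L=\log(nK),\qquad\delta=(L/n)^{\frac{2s}{4s+d}},\\
\cC=\min\Big\{\log\binom K{K_1},\ (nL)^{\frac d{2s+2d}}\Big\},\qquad\psi=\delta+\sqrt{\cC/n}.
\end{gather*}
Unless stated otherwise, the positive constants $c$ and $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $(s,d,B)$.

\begin{theorem}\label{t:main}
In the model of Assumptions \ref{a:sample}--\ref{a:stable},
\[
cL^{-5/2}\min\{1,\Lambda\psi\}\le\cR_n\le C\min\{1,\Lambda\psi\}.
\]
The estimator of Section 3.1 attains the upper bound and uses neither $K_1$ nor $\Lambda$.
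\end{theorem}

When irrelevant sources are plentiful, the term $\sqrt{\cC/n}$ is sharp up to a constant.

\begin{theorem}\label{t:sharp}
In the same model, let $\alpha\in(0,1)$, and suppose that $\cC\ge2L$ and
\[
K_0\ge64\,(nK)^\alpha\min\{K_1,\ n^{\frac d{2s+2d}}\}.
\]
Then $\cR_n\ge c_\alpha\min\{1,\Lambda\sqrt{\cC/n}\}$, where $c_\alpha>0$ also depends on $\alpha$. This holds even if the source curves are known, the outcomes are binary, and the Gram matrix $H=(\ip{m_j}{m_k})_{j,k=1}^K$ is invertible.
\end{theorem}

\begin{corollary}\label{c:half}
In the same model, fix $\Lambda$ and let $K=n\to\infty$, with constants allowed to depend on $\Lambda$. If $K_1=K$, then $\cR_n\lesssim(\log n/n)^{2s/(4s+d)}$. If $K_1=\lfloor K/2\rfloor$, then
\[
\cR_n\asymp n^{-\frac{2s+d}{4s+4d}}(\log n)^{\frac d{4s+4d}}.
\]
\end{corollary}

\begin{pf}
In the first case, $\cC=0$. In the second, $\cC=(nL)^{d/(2s+2d)}$ for large $n$, and Theorem \ref{t:sharp} applies with $\alpha=1/4$ because $d/(2s+2d)<1/3$. The upper bound of Theorem \ref{t:main} matches it, since $s>d/2$ is equivalent to $(2s+d)/(4s+4d)<2s/(4s+d)$.
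\end{pf}

To read Theorem \ref{t:main}, fix $\Lambda$, ignore powers of $L$, and add irrelevant sources to a large pool of relevant ones. The first $n^{d/(4s+d)}$ of them do not affect the rate. After that the risk grows like $\sqrt{K_0/n}$, until it levels off at $K_0\approx n^{d/(2s+2d)}$. Deleting the irrelevant sources preserves all three assumptions and makes $\cC$ zero. Hence $\sqrt{\cC/n}$ measures the value of outside knowledge about which sources belong in the pool.

\subsection{Discussion on the Stability Condition}

Assumption \ref{a:stable} quantifies point identification. If $\theta(w)$ is constant on the polytope $\{w\in\Delta_{K-1}:\rho(w)=0\}$, then the assumption holds for some finite $\Lambda$ by the error bound of Hoffman (1952). If $H$ is invertible, it holds with $\Lambda=\sqrt{K/\lambda_{\min}(H)}$, but a far smaller constant may suffice. Indeed, the approximation bound (\ref{e:approx}) below forces $\lambda_{\min}(H)\to0$ as $K\to\infty$, whereas our examples allow $\Lambda=1$ for every $K$.

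The next lemma explains why zero weights matter.

\begin{lemma}\label{l:dual}
Suppose that Assumptions \ref{a:transfer}--\ref{a:stable} hold, and let $\varsigma\in\{-1,1\}$. There is $b\in L^2(\XM)$ with $\|b\|\le\Lambda$ such that
\[
\varsigma(\theta_k-\theta_0)\le\ip b{m_k-m_0},\qquad k=1,\dots,K,
\]
with equality for every relevant source.
\end{lemma}

\begin{pf}
Let $b$ range over the ball of radius $\Lambda$ in the span of the functions $m_k-m_0$. Stability gives $\min_w\max_b\{\ip b{m(w)-m_0}-\varsigma(\theta(w)-\theta_0)\}\ge0$. The minimax theorem yields a single $b$ for which the expression in braces is nonnegative at each vertex of the simplex. These $K$ values average to zero under $w_0$, so they vanish on its support.
\end{pf}

Among the relevant sources, the average outcome is therefore an affine function of the curve on the matched group. The function $b$ plays the role of the representer in Severini and Tripathi (2012). Irrelevant sources obey only inequalities, so different faces of the pool's convex hull can carry different affine rules. The estimator must then work out which rule applies.

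Our results do not say that the data can tell a zero weight from a tiny one. Making a zero weight positive turns an inequality into an equality, and this can raise the smallest admissible $\Lambda$ sharply.

\subsection{A Least Favorable Pool}

The lower bound divides the matched group into blocks. Within each block, sources depart from a baseline in one of finitely many directions, and each direction is labeled high or low according to the source's outcome on the unmatched group. The target draws one source per block, either all high or all low. The directions lie on a sphere, and the two labels are well separated on it. This makes the prediction stable. The two sets of directions also share many moments, so the target's sample reveals little about the label. Alternate vertices of a regular polygon give Theorem \ref{t:main}. A binary code and one of its cosets give Theorem \ref{t:sharp}.

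\section{Estimation}

\subsection{An Estimator That Attains the Rate}

Put
\[
\eta=\sqrt{L/n},\qquad\kappa=\delta/\eta,\qquad R=\kappa\delta,\qquad\cL(p)=p\log(eK/p),\qquad\cL(0)=0.
\]
The estimator uses a small constant $\eta_0\in(0,1)$ and a large constant $C_0$, both depending only on $(s,d,B)$. If $\eta>\eta_0$, we report $1/2$. Otherwise $\eta\le\delta\le R\le1$, and we work at these three resolutions.

For $t\in(0,1]$, let $h(t)$ be the largest number $2^{-j}$, $j\ge1$, whose $s$-th power is at most $t$. Let $V_t\subset L^2(\XM)$ consist of the functions that are polynomials of degree less than $s$ on each dyadic cube of side $h(t)$, and let $P_t$ be the orthogonal projection onto $V_t$. These spaces are nested. We regard $V_\delta$ as a subspace of the Euclidean space $\mathbb V=\R^2\oplus V_\delta$, for which we keep the notation $\ip\cdot\cdot$ and $\|\cdot\|$. Ties below are broken by a fixed measurable rule.

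\medskip
(\textbf{Step 1}) Split each sample into five folds of size $\lfloor n/5\rfloor$. On fold $\ell$ of sample $k$, let $\hat m_k^\ell$ be the least squares fit by polynomials of degree less than $s$ on the dyadic cubes of side $h(\eta)$ in that sample's support. Superscripts on estimates and their errors denote folds. For $k\ge1$, put
\[
\hat\theta_k=\int_\X\hat m_k^1,\qquad\hat z_k=(1,\hat\theta_k,P_\delta\hat m_k^1)\in\mathbb V.
\]

(\textbf{Step 2}) Let $\hat R=R+2\max_{k\ge1}\|(P_\delta-P_R)\hat m_k^1\|$. Choose a set $I\subset\{1,\dots,K\}$ of \textbf{\emph{anchors}} that maximizes
\[
2^{-|I|}\det\Big(\Id+\hat R^{-2}\sum_{k\in I}\hat z_k\hat z_k'\Big).
\]
Define $Z:\R^I\to\mathbb V$ by $Zy=\hat R^{-1}\sum_{k\in I}y_k\hat z_k$, and let $G=(\Id+ZZ')^{-1}$.

\medskip
(\textbf{Step 3}) Let $\hat\Gamma$ be the symmetric matrix on $\R^I$ with
\[
y'\hat\Gamma y=\Big\langle(\Id-P_\delta)\sum_{k\in I}y_k\hat m_k^2,\ (\Id-P_\delta)\sum_{k\in I}y_k\hat m_k^3\Big\rangle.
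\]
Let $F$ be spanned by the eigenvectors for its $\min\{|I|,\lceil\kappa^2\rceil\}$ largest eigenvalues. For $T\subset I$, let $F_T$ be spanned by $F$ and the coordinate vectors indexed by $T$. Let $\Pi_T$ be the orthogonal projection of $\mathbb V$ onto $GZF_T$.

\medskip
(\textbf{Step 4}) For $\ell=4,5$, let $\hat r^\ell(w)=P_\delta(\sum_kw_k\hat m_k^\ell-\hat m_0^\ell)$. Call $w\in\Delta_{K-1}$ \textbf{\emph{feasible}} if
\begin{align}
\ip{\hat r^4(w)}{M\hat r^5(w)}&\le C_0\delta^2&&\text{for }M\in\{\Id,G\},\label{e:feas1}\\
\|\Pi_T\hat r^4(w)\|^2&\le C_0\big(\delta^2+\cL(|T|)/n\big)&&\text{for all }T\subset I.\label{e:feas2}
\end{align}

(\textbf{Step 5}) Let $\hat w$ be a feasible weight with the fewest positive entries. Report $\hat\theta=\sum_k\hat w_k\hat\theta_k$, truncated to $[0,1]$. If no weight is feasible, report $1/2$.

\medskip
The matrix $G$ discounts the directions in which the sources vary most, because those are the directions in which a large pool can fit noise. The prediction loses little from this: by Lemma \ref{l:dual}, the relevant $\hat z_k$ lie near a hyperplane, and only the misfit along its normal matters. Anchors can leave that hyperplane because their curves have been truncated or because they are irrelevant. The space $F$ accounts for the first reason, and the sets $T$ account for the second.

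\subsection{Comparison with Least Squares Weights}

The quadratic program of Canen and Song (2023) can overfit even when all sources are relevant. We give it the exact matrix $H$ and the unbiased estimates $\hat h_k=(2n)^{-1}\sum_im_k(X_{0i})Y_{0i}$ of $\ip{m_k}{m_0}$, under uniform covariates. Let $\tilde w$ minimize $w'Hw-2w'\hat h$ over $\Delta_{K-1}$.

\begin{proposition}\label{p:ls}
There is $c_1>0$ such that, whenever $2\le K\le c_1n^{d/(2s+2d)}$, some distribution with uniform covariates satisfies Assumptions \ref{a:sample}--\ref{a:stable} with $K_1=K$ and $\Lambda=1$, and has $\E[\theta(\tilde w)-\theta_0]\ge c\sqrt{K/n}$.
\end{proposition}

At the largest such $K$, this bias is at least of order $n^{-(2s+d)/(4s+4d)}$, while our estimator has risk $O((\log n/n)^{2s/(4s+d)})$.

\section{Conclusion}

For smooth curves and a fixed stability constant, the unavoidable cost of a large source pool is, up to logarithmic factors, the cost of not knowing its relevant members. Selection from the data cannot remove this cost in the worst case. Correct outside knowledge can, provided that the weights are then estimated suitably.

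Several questions remain. The bounds of Theorem \ref{t:main} differ by a power of $\log(nK)$, which Theorem \ref{t:sharp} removes only in part of the range. Our estimator needs $s$ and $B$, and we do not know whether its rate is attainable in polynomial time. We have also not imposed the single-index structure of the minimum wage application in Canen and Song (2023), which may permit faster rates.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep1pt}
\item Abadie, A. (2021): ``Using Synthetic Controls: Feasibility, Data Requirements, and Methodological Aspects,'' \emph{Journal of Economic Literature}, 59.
\item Angrist, J., and A. Krueger (1995): ``Split-Sample Instrumental Variables Estimates of the Return to Schooling,'' \emph{Journal of Business and Economic Statistics}, 13.
\item Arkhangelsky, D., S. Athey, D. Hirshberg, G. Imbens, and S. Wager (2021): ``Synthetic Difference-in-Differences,'' \emph{American Economic Review}, 111.
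\item Ball, K., and A. Pajor (1990): ``The Entropy of Convex Bodies with `Few' Extreme Points,'' in \emph{Geometry of Banach Spaces}, Cambridge University Press.
\item Bellec, P. (2019): ``Localized Gaussian Width of $M$-Convex Hulls with Applications to Lasso and Convex Aggregation,'' \emph{Bernoulli}, 25.
\item Blanchard, G., A. Carpentier, and M. Gutzeit (2018): ``Minimax Euclidean Separation Rates for Testing Convex Hypotheses in $\mathbb R^d$,'' \emph{Electronic Journal of Statistics}, 12.
\item Brenner, S., and L. R. Scott (2008): \emph{The Mathematical Theory of Finite Element Methods}, 3rd ed., Springer.
\item Cai, T., and M. Low (2004): ``Minimax Estimation of Linear Functionals over Nonconvex Parameter Spaces,'' \emph{Annals of Statistics}, 32.
\item Canen, N., and K. Song (2023): ``Synthetic Decomposition for Counterfactual Predictions,'' arXiv:2307.05122, version of January 2025.
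\item Canen, N., and K. Song (2025): ``Simple Inference on a Simplex-Valued Weight,'' arXiv:2501.15692.
\item Chakraborty, A., and S. Maity (2026): ``The Statistical Cost of Adaptation in Multi-Source Transfer Learning,'' arXiv:2605.09471.
\item Collier, O., L. Comminges, and A. Tsybakov (2017): ``Minimax Estimation of Linear and Quadratic Functionals on Sparsity Classes,'' \emph{Annals of Statistics}, 45.
\item Ferman, B. (2021): ``On the Properties of the Synthetic Control Estimator with Many Periods and Many Controls,'' \emph{Journal of the American Statistical Association}, 116.
\item Hirshberg, D. (2021): ``Least Squares with Error in Variables,'' arXiv:2104.08931.
\item Hoffman, A. (1952): ``On Approximate Solutions of Systems of Linear Inequalities,'' \emph{Journal of Research of the National Bureau of Standards}, 49.
\item Ingster, Y., and I. Suslina (2003): \emph{Nonparametric Goodness-of-Fit Testing under Gaussian Models}, Springer.
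\item Kiefer, J., and J. Wolfowitz (1960): ``The Equivalence of Two Extremum Problems,'' \emph{Canadian Journal of Mathematics}, 12.
\item Lepski, O., A. Nemirovski, and V. Spokoiny (1999): ``On Estimation of the $L_r$ Norm of a Regression Function,'' \emph{Probability Theory and Related Fields}, 113.
\item Loh, P.-L., and M. Wainwright (2012): ``High-Dimensional Regression with Noisy and Missing Data: Provable Guarantees with Nonconvexity,'' \emph{Annals of Statistics}, 40.
\item Meng, X., and Y. Li (2026): ``Fundamental Limits of Honest Inference with Heterogeneous Transfer Sources,'' arXiv:2611.14684.
\item Severini, T., and G. Tripathi (2012): ``Efficiency Bounds for Estimating Linear Functionals of Nonparametric Regression Models with Endogenous Regressors,'' \emph{Journal of Econometrics}, 170.
\item Tsybakov, A. (2003): ``Optimal Rates of Aggregation,'' in \emph{Learning Theory and Kernel Machines}, Springer.
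\end{list}}

\newpage
\appendix
\begin{center}
\Large\textsc{Supplemental Note}
\end{center}

\section{The Upper Bound}

\subsection{Notation}

Assumptions \ref{a:sample}--\ref{a:stable} hold throughout this section. If $\eta>\eta_0$, then $\Lambda\psi\gtrsim1$ and the upper bound is trivial, so let $\eta\le\eta_0$. A statement holds \emph{with high probability} if it fails with probability at most $C/n$. We write $|y|$ for the Euclidean norm of a coefficient vector.

We use the Bramble--Hilbert lemma in the following form (Brenner and Scott (2008), Section 4.3). If $s>d/2$ and $f\in H^s(Q)$ for a cube $Q$ of side $h$, then some polynomial $p$ of degree less than $s$ satisfies
\begin{equation}\label{e:bh}
\sup_Q|f-p|^2\lesssim h^{2s-d}\sum_{|\alpha|=s}\int_Q(\partial^\alpha f)^2.
\end{equation}
Summing over cubes, and counting them, gives
\begin{equation}\label{e:approx}
\|(\Id-P_t)m_k\|\lesssim t,\qquad\dim V_t\lesssim t^{-d/s}.
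\end{equation}
Let $N=2+\dim V_R$. Since $\kappa=\eta^{-d/(4s+d)}$, we have $\delta^{-d/s}=\kappa^4$. Hence
\begin{equation}\label{e:dims}
R=\kappa^2\eta,\quad R\eta=\delta^2,\quad N\lesssim\dim V_\delta\lesssim\kappa^4,\quad N\dim V_\eta\lesssim(R\eta)^{-d/s}=\kappa^8.
\end{equation}
The function $\cL$ increases on $[0,K]$ and satisfies $\cL(p)\ge\max\{p,\log\binom Kp\}$. For $p\le K/2$, the inequality $\binom Kp\ge(K/p)^p$ gives $\cL(p)\le3\log\binom Kp$. Therefore
\begin{equation}\label{e:binom}
\min\{\cL(K_0),\cL(K_1)\}\le3\log\tbinom K{K_1}.
\end{equation}
Finally, put $e_k^\ell=\hat m_k^\ell-m_k$, $z_k=(1,\theta_k,P_\delta m_k)$ and $g_k=(\Id-P_\delta)m_k$.

\subsection{Proofs}

\begin{lemma}\label{l:noise}
With high probability, the covariates are such that the following holds conditionally on them. Let $S\subset\{0,\dots,K\}$, and let $A$ be a linear map from $L^2(\XM)$ to a Hilbert space, of norm at most one and rank at most $p$. Both may depend on the outcomes outside fold $\ell$. For each $x\ge L$, with probability at least $1-e^{-x}$,
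\begin{equation}\label{e:noise}
\sup_{|y|\le1}\Big\|A\sum_{k\in S}y_ke_k^\ell\Big\|^2\lesssim|S|\eta^2+\frac{p+x}n.
\end{equation}
The same is true for $A=\Id$ with $p=\dim V_\eta$. Moreover, $\max_{k\ge1}|\hat\theta_k-\theta_k|\lesssim\eta$ with high probability.
\end{lemma}

\begin{pf}
Let $h=h(\eta)$. For each population, fold and cube, consider the empirical Gram matrix of an orthonormal polynomial basis on the cube. Its expectation has eigenvalues in $[1/B,B]$. Each entry is an average of variables whose size and variance are $O(h^{-d})$. By Bernstein's inequality, all these matrices have eigenvalues in $[1/(2B),2B]$, except with probability $CKh^{-d}\exp(-cnh^d)$. Here $nh^d\gtrsim L\eta^{d/s-2}$ and $d/s<2$. So this probability is at most $C/n$ when $\eta_0$ is small. We condition on covariates for which the eigenvalue bounds hold.

Each cube then contains a fraction at most $2Bh^d$ of a fold. By (\ref{e:bh}), there is a piecewise polynomial $p_k$ within $C\eta$ of $m_k$ in both the $L^2$ norm and the empirical norm. The conditional mean of $\hat m_k^\ell-p_k$ is the empirical projection of $m_k-p_k$. Its empirical norm, and hence its $L^2$ norm, is $O(\eta)$. Thus $e_k^\ell=\bar e_k^\ell+\xi_k^\ell$, where the conditional mean $\bar e_k^\ell$ has $L^2$ norm $O(\eta)$ on the support of sample $k$, and the $\xi_k^\ell$ are independent, centered piecewise polynomials.

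For fixed $f$, the integral $\int f\xi_k^\ell$ is a linear combination of the regression errors. By the eigenvalue bound, its squared coefficients sum to at most $Cn^{-1}\int f^2$. Hoeffding's lemma gives
\[
\E\exp\Big(\int f\xi_k^\ell\Big)\le\exp\Big(\frac Cn\int f^2\Big).
\]
Constant $f$ and a union bound give the claim about $\hat\theta_k$.

In (\ref{e:noise}), the conditional means contribute $O(|S|\eta^2)$. For unit vectors $y\in\R^S$ and $u$ in the range of $A$, the variable $\ip u{A\sum_ky_k\xi_k^\ell}$ is sub-Gaussian with variance proxy $C/n$. Its supremum is at most twice its maximum over $1/4$-nets of the two spheres, which contain at most $9^{|S|+p}$ pairs. A union bound proves (\ref{e:noise}). For $A=\Id$, use $\xi_k^\ell=P_\eta\xi_k^\ell$ on $\XM$.
\end{pf}

From now on we condition on such covariates. Apply (\ref{e:noise}) to each singleton $S$, with $A=P_\delta$ and $x=3L$. Together with (\ref{e:approx}) and (\ref{e:dims}), this shows that, with high probability,
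\begin{equation}\label{e:rough}
\max_{k,\ell}\|P_\delta e_k^\ell\|\lesssim R,\qquad\max_{k\ge1}\|\hat z_k-z_k\|\lesssim R,\qquad R\le\hat R\lesssim R.
\end{equation}

\begin{lemma}\label{l:anchor}
We have $\|G^{1/2}\hat z_k\|\le\hat R$ for all $k\ge1$, and $|I|\le4N$.
\end{lemma}

\begin{pf}
Let $\lambda_k=\hat z_k'G\hat z_k/\hat R^2$. Adding $k\notin I$ multiplies the determinant in Step 2 by $1+\lambda_k$, so $\lambda_k\le1$. Removing $k\in I$ multiplies it by $1-\lambda_k>0$, so $1/2\le\lambda_k<1$. This proves the first claim and gives
\[
|I|/2\le\sum_{k\in I}\lambda_k=\operatorname{tr}(GZZ')=\operatorname{tr}(\Id-G).
\]
In the semidefinite order, $\Id-G$ is at most $\Id$ and at most $ZZ'$. Use the first bound on $\R^2\oplus V_R$ and the second on its orthogonal complement. The trace is then at most $N+\hat R^{-2}\sum_{k\in I}\|(P_\delta-P_R)\hat m_k^1\|^2\le N+|I|/4$.
\end{pf}

\begin{lemma}\label{l:tail}
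With high probability, $\|\sum_{k\in I}y_kg_k\|\lesssim R$ for all unit vectors $y\perp F$.
\end{lemma}

\begin{pf}
The set $I$ depends only on fold 1. For unit $y\in\R^I$ and $\ell=2,3$, write $g(y)=\sum_ky_kg_k$ and $\tilde e^\ell(y)=(\Id-P_\delta)\sum_ky_ke_k^\ell$. Then
\[
y'\hat\Gamma y=\ip{g(y)+\tilde e^2(y)}{g(y)+\tilde e^3(y)}.
\]
We apply Lemma \ref{l:noise} with $S=I$ and $x=L$, recalling that $|I|\le4N$. With high probability and uniformly in $y$, it gives $\|\tilde e^2(y)\|\lesssim\eta\sqrt{\dim V_\eta}$. It also bounds by $C\eta\sqrt N$ the projection of $\tilde e^\ell(y)$ onto a given subspace of dimension at most $|I|$ that does not depend on fold $\ell$. We use this for the range of $g(\cdot)$ with $\ell=2,3$, and for the range of $\tilde e^2(\cdot)$ with $\ell=3$. By (\ref{e:dims}),
\[
|\ip{g(y)}{\tilde e^\ell(y)}|\lesssim R\|g(y)\|,\qquad|\ip{\tilde e^2(y)}{\tilde e^3(y)}|\lesssim\eta^2\sqrt{N\dim V_\eta}\lesssim R^2.
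\]
With $\Gamma=(\ip{g_j}{g_k})_{j,k\in I}$, it follows that
\[
\tfrac12\Gamma-CR^2\,\Id\preceq\hat\Gamma\preceq\tfrac32\Gamma+CR^2\,\Id.
\]
Now $\operatorname{tr}\Gamma\lesssim N\delta^2\lesssim\kappa^2R^2$. So all eigenvalues of $\Gamma$ after the first $\lceil\kappa^2\rceil$ are at most $CR^2$, and the right inequality gives the same for $\hat\Gamma$. Hence $y'\hat\Gamma y\le CR^2$ for unit $y\perp F$. The left inequality completes the proof.
\end{pf}

Let $r_k=P_\delta(m_k-m_0)$ and $r(w)=\sum_kw_kr_k$.

\begin{lemma}\label{l:fit}
If $C_0$ is large enough, then with high probability $w_0$ is feasible and
\begin{align}
\|\Pi_Tr(\hat w)\|^2&\lesssim\delta^2+\cL(|T|)/n\quad\text{for all }T\subset I,\label{e:fit1}\\
\|G^{1/2}r(\hat w)\|^2&\lesssim\delta^2,\label{e:fit2}\\
\|r(\hat w)\|^2&\lesssim\delta^2+\min\{\cL(K_1),(nL)^{\frac d{2s+2d}}\}/n.\label{e:fit3}
\end{align}
\end{lemma}

\begin{pf}
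Condition on folds 1--3. For $\ell=4,5$, let $\varepsilon_k^\ell=P_\delta(e_k^\ell-e_0^\ell)$ and $\varepsilon^\ell(w)=\sum_kw_k\varepsilon_k^\ell$. Then $\hat r^\ell(w)=r(w)+\varepsilon^\ell(w)$. In this proof we apply Lemma \ref{l:noise} to one population at a time.

Given fold 4, the map $v\mapsto\ip{\varepsilon_j^4}{Mv}$ has rank at most one and norm at most $\|\varepsilon_j^4\|$, which is $O(R)$ by (\ref{e:rough}). The projection $\Pi_T$ has rank at most $\lceil\kappa^2\rceil+|T|$, and $\kappa^2/n\le\delta^2$. Take $x=3L$ for the former maps and $x=\cL(|T|)+3L$ for the latter. Union bounds give, with high probability, for $M\in\{\Id,G\}$ and all $T\subset I$,
\[
\max_{j,k}|\ip{\varepsilon_j^4}{M\varepsilon_k^5}|\lesssim R\eta=\delta^2,\qquad\max_k\|\Pi_T\varepsilon_k^4\|^2\lesssim\delta^2+\cL(|T|)/n.
\]
These bounds extend to $\varepsilon^\ell(w)$ by convexity, and their constants do not depend on $C_0$. Since $r(w_0)=0$, the weight $w_0$ is feasible for large $C_0$. Also, (\ref{e:feas2}) implies (\ref{e:fit1}).

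By (\ref{e:feas1}), every feasible $w$ satisfies
\[
\|M^{1/2}r(w)\|^2\le C\delta^2+\sum_{\ell=4,5}|\ip{M^{1/2}r(w)}{M^{1/2}\varepsilon^\ell(w)}|.
\]
Fix a set $S$ of sources and an orthogonal projection $\Pi$ on $\mathbb V$ of rank at most $p$. Let $\varrho=\max_{j\in S}\|(\Id-\Pi)M^{1/2}r_j\|$. If $w$ is supported on $S$, each term of the sum is at most
\[
\|M^{1/2}r(w)\|\max_k\|\Pi M^{1/2}\varepsilon_k^\ell\|+\max_{j\in S,\,k}|\ip{(\Id-\Pi)M^{1/2}r_j}{M^{1/2}\varepsilon_k^\ell}|.
\]
For $x\ge L$, Lemma \ref{l:noise} bounds the two maxima by $C\sqrt{(p+x)/n}$ and $C\varrho\sqrt{x/n}$, except with probability $CK^2e^{-x}$. Solving the resulting quadratic inequality gives, for all feasible $w$ supported on $S$,
\begin{equation}\label{e:split}
\|M^{1/2}r(w)\|^2\lesssim\delta^2+(p+x)/n+\varrho\sqrt{x/n}.
\end{equation}
We use this three times.

First, let $M=G$, let $S$ contain all sources, and let $x=3L$. Lemma \ref{l:anchor} and (\ref{e:rough}) give $\|G^{1/2}z_k\|\lesssim R$ for $k\ge1$. The same holds for $z_0=\sum_kw_{0,k}z_k$. Moreover, $r_k=z_k-z_0-(\theta_k-\theta_0)(0,1,0)$. If $\Pi$ projects onto the line through $G^{1/2}(0,1,0)$, we therefore have $p=1$ and $\varrho\lesssim R$. Since $R\eta=\delta^2$, (\ref{e:split}) gives (\ref{e:fit2}).

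Second, keep $S$ and $x$, let $M=\Id$, and let $\Pi$ project onto $V_t\cap V_\delta$ with $t=(nL)^{-s/(2s+2d)}$. By (\ref{e:approx}), $p\lesssim t^{-d/s}$ and $\varrho\lesssim t$. Both $t^{-d/s}/n$ and $t\eta$ equal $(nL)^{d/(2s+2d)}/n$. This gives one of the bounds in (\ref{e:fit3}).

Third, let $M=\Id$ and $x=\cL(K_1)+3L$. For each $S$ of size $K_1$, let $\Pi$ project onto the span of $\{r_j:j\in S\}$, so that $p=K_1$ and $\varrho=0$. With high probability, (\ref{e:split}) holds for all such $S$ at once. Because $w_0$ is feasible, $\hat w$ is supported on one of them. This gives the other bound in (\ref{e:fit3}).
\end{pf}

\begin{pf}[Proof of the Upper Bound in Theorem \ref{t:main}]
We work on the events above. Stability and (\ref{e:approx}) give $|\theta(\hat w)-\theta_0|\lesssim\Lambda(\|r(\hat w)\|+\delta)$, and (\ref{e:fit3}) bounds the right side. It remains to prove that, with high probability,
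\begin{equation}\label{e:k0}
|\theta(\hat w)-\theta_0|\lesssim\Lambda\big(\delta+\sqrt{\cL(K_0)/n}\big).
\end{equation}

Fix $\varsigma\in\{-1,1\}$, take $b$ from Lemma \ref{l:dual}, and define
\[
\beta=(\varsigma\theta_0-\ip b{m_0},\ -\varsigma,\ P_\delta b)\in\mathbb V.
\]
Then $\|\beta\|\lesssim\Lambda$, and $\ip\beta{z_k}=-\ip b{g_k}$ for every relevant $k$. As $\beta$ is not random, Lemma \ref{l:noise} gives $\max_{k\ge1}|\ip\beta{\hat z_k-z_k}|\lesssim\Lambda\eta$ with high probability.

Let $T$ be the set of irrelevant anchors, so that $|T|\le K_0$. A unit vector $y\perp F_T$ is orthogonal to $F$ and is supported on relevant anchors. By Lemmas \ref{l:anchor} and \ref{l:tail},
\[
|y'Z'\beta|\lesssim\hat R^{-1}\Lambda\Big(\Big\|\sum_{k\in I}y_kg_k\Big\|+\eta\sqrt{|I|}\Big)\lesssim\Lambda.
\]
Hence $Z'\beta=y_1+y_2$ with $y_1\in F_T$ and $|y_2|\lesssim\Lambda$. Since $\beta=G(\beta+ZZ'\beta)$, we can write
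\[
\beta=\beta_1+\beta_2,\qquad\beta_1=GZy_1,\qquad\beta_2=G(\beta+Zy_2).
\]
Every $v\in\mathbb V$ satisfies $\|Gv\|^2+|Z'Gv|^2=\|G^{1/2}v\|^2$. By the Cauchy--Schwarz inequality,
\[
|\ip{\beta_2}v|=|\ip\beta{Gv}+y_2'Z'Gv|\lesssim\Lambda\|G^{1/2}v\|\le\Lambda\|v\|.
\]
In particular $\|\beta_2\|\lesssim\Lambda$, and so $\|\beta_1\|\lesssim\Lambda$. Also, $\beta_1$ lies in the range of $\Pi_T$. The first two coordinates of $r(\hat w)$ vanish, so Lemma \ref{l:dual} and (\ref{e:approx}) give
\begin{align*}
\varsigma(\theta(\hat w)-\theta_0)&\le\ip b{m(\hat w)-m_0}\le\ip\beta{r(\hat w)}+C\Lambda\delta\\
&\le C\Lambda\big(\|\Pi_Tr(\hat w)\|+\|G^{1/2}r(\hat w)\|+\delta\big).
\end{align*}
Now (\ref{e:fit1}) and (\ref{e:fit2}), used for both signs $\varsigma$, prove (\ref{e:k0}).

Combining (\ref{e:fit3}), (\ref{e:k0}) and (\ref{e:binom}), we obtain $|\theta(\hat w)-\theta_0|\lesssim\Lambda\psi$. Replacing $\theta_k$ by $\hat\theta_k$ adds $O(\eta)$, and truncation cannot increase the error. The error never exceeds one, so the excluded events add $O(1/n)$ to the risk. Both additions are $O(\delta)$.
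\end{pf}

\section{The Lower Bounds}

\subsection{Notation}

In this section, covariates are uniform on their supports and outcomes are Bernoulli. Let $\bar m(x)=3/8+x_1/4$. Fix a smooth function $\chi$, compactly supported in the interior of $\XU$, with $\int\chi=1$. For $D\ge1$, choose $D$ disjoint open cubes in $\XM$ with a common side of order $D^{-1/d}$. Rescaling one smooth, compactly supported function of integral zero to these cubes gives orthonormal functions $\phi_1,\dots,\phi_D$. For $y\in\R^D$ and $\epsilon\in\R$, define
\[
f(y,\epsilon)=\bar m+\sum_{l=1}^Dy_l\phi_l+\epsilon\chi.
\]
This map is affine, and
\[
\int_\X f(y,\epsilon)=\tfrac12+\epsilon,\qquad\|f(y,\epsilon)-f(\tilde y,\tilde\epsilon)\|=|y-\tilde y|.
\]
The function $\sum_ly_l\phi_l$ has $H^s$ norm $O(D^{s/d}|y|)$ and supremum norm $O(D^{1/2}|y|)$. Since $s>d/2$, there is $c_0\in(0,1)$ such that $f(y,\epsilon)$ takes values in $[1/4,3/4]$ and has $H^s$ norm at most $3/2$ whenever
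\begin{equation}\label{e:adm}
|y|\le c_0D^{-s/d}\quad\text{and}\quad|\epsilon|\le c_0.
\end{equation}
All curves $f(y,\epsilon)$ below satisfy (\ref{e:adm}), so Assumption \ref{a:sample} holds.

We use Le Cam's method. Suppose that two priors on the model give $\theta_0=1/2+t$ and $\theta_0=1/2-t$, and that their data distributions are within $1/2$ in total variation. Then $\cR_n\ge t/2$, because the two losses of any estimate sum to at least $2t$.

\subsection{Proofs}

\begin{lemma}\label{l:ingster}
$\cR_n\gtrsim\min\{1,\Lambda n^{-2s/(4s+d)}\}$.
\end{lemma}

\begin{pf}
Let $D=\lceil n^{2d/(4s+d)}\rceil$, let $a=c_2D^{-s/d}$ with $c_2\le c_0$, and let $\epsilon=\min\{c_0,\Lambda a\}$. Draw $\omega$ uniformly from $\{-1,1\}^D$ and put $y=aD^{-1/2}\omega$. Set $m_1=f(y,\epsilon)$, $m_2=f(-y,-\epsilon)$, and $m_k=\bar m$ for $k>2$.

Choose $w^+\in\Delta_{K-1}$ with exactly $K_1$ positive entries and $w_1^+\ge3/4$. Obtain $w^-$ by exchanging its first two entries, and let $t=w_1^+-w_2^+\in[1/2,1]$. The two priors take $w_0=w^\pm$, so that $m_0=f(\pm ty,\pm t\epsilon)$ and $\theta_0=1/2\pm t\epsilon$. Stability holds because $|\theta(w)-\theta_0|=(\epsilon/a)\rho(w)$.

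Let $Q$ be the data distribution obtained by setting $y=0$. It is the same for both signs, since the target is not observed on $\XU$. For either sign, let $\mathsf L_\omega$ be the likelihood ratio with respect to $Q$. The $\phi_l$ have disjoint supports, so
\[
\E_Q[\mathsf L_\omega\mathsf L_{\tilde\omega}]=\prod_{k=0}^2\Big(1+\sum_l\lambda_{kl}\omega_l\tilde\omega_l\Big)^n\le\exp\Big(n\sum_{k,l}\lambda_{kl}\omega_l\tilde\omega_l\Big)
\]
for some numbers $0\le\lambda_{kl}\le Ca^2/D$. Averaging over independent $\omega$ and $\tilde\omega$, and using $\cosh x\le e^{x^2/2}$, gives at most $\exp(Cn^2a^4/D)\le\exp(Cc_2^4)$. For small $c_2$, each mixture therefore has chi-squared divergence at most $1/4$ from $Q$, and hence lies within $1/4$ of $Q$ in total variation.
\end{pf}

A \textbf{\emph{$(p,\nu,q,\gamma)$-pair}}, where $0<\gamma\le1$, consists of two nonempty sets $U_+$ and $U_-$ of unit vectors in $\R^p$ with three properties:
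\begin{enumerate}
\item[(a)] $|U_+|+|U_-|\le\nu$;
\item[(b)] $u'v\le1-\gamma$ for all $u\in U_+$ and $v\in U_-$;
\item[(c)] every polynomial of degree less than $q$ has the same average on $U_+$ as on $U_-$.
\end{enumerate}

\begin{lemma}\label{l:blocks}
Suppose that a $(p,\nu,q,\gamma)$-pair exists. Let $J$ be an integer with $1\le J<K_1$ and $J\nu\le K_0$. Then
\[
\cR_n\gtrsim\min\Big\{1,\ \Lambda\gamma\frac{(Jp)^{-s/d}}{\sqrt J},\ \Lambda\gamma(4J)^{-1/q}\sqrt{\frac{Jq}n}\Big\}.
\]
The bound holds for one fixed pool of sources whose Gram matrix $H$ is invertible.
\end{lemma}

\begin{pf}
\emph{The pool.} Let $D=Jp+1$ and write $\R^D=\R\oplus(\R^p)^J$. Let $o$ be the first coordinate vector, and let $\iota_j(u)$ place $u\in\R^p$ in the $j$-th block. Put
\[
\tau=\tfrac12(4J)^{-1/q},\qquad a=\min\Big\{c_0D^{-s/d},\ 2J\tau\sqrt{\frac q{30n}}\Big\},\qquad\epsilon=\min\Big\{c_0,\ \frac{\Lambda\gamma a}{4\sqrt J}\Big\}.
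\]
The pool contains one \emph{block source} $f(a\iota_j(u),\pm\epsilon)$ for each $j\le J$ and $u\in U_\pm$. It also contains $K_1-J$ \emph{common sources}, each equal to $f(ao/\sqrt J,0)$. This makes at most $K$ sources. Any remaining sources equal $f(0,0)$.

Under the prior with sign $\pm$, draw $u_1,\dots,u_J$ independently and uniformly from $U_\pm$. Give weight $1/(2J)$ to each block source $(j,u_j)$, and divide the other half of the weight equally among the common sources. Exactly $K_1$ weights are positive, and $\theta_0=1/2\pm\epsilon/2$.

\emph{Stability.} Let $y_k$ be the first argument of the curve of population $k$, and let $v=o+J^{-1/2}\sum_j\iota_j(u_j)$. Then $|v|=\sqrt2$. Every source satisfies $v'y_k\le a/\sqrt J$, with equality for the relevant sources and hence for the target. The block sources of the opposite sign and the sources $f(0,0)$ satisfy $v'y_k\le(1-\gamma)a/\sqrt J$. For $w\in\Delta_{K-1}$, let $\pi$ be its total weight on these last two kinds, and let $\pi_c$ be its total weight on the common sources. Taking inner products of $\sum_kw_ky_k-y_0$ with $v$ and with $o$ gives
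\[
\gamma\pi a/\sqrt J\le\sqrt2\,\rho(w),\qquad|\pi_c-\tfrac12|\,a/\sqrt J\le\rho(w).
\]
The block sources of the target's sign have total weight $1-\pi-\pi_c$. Therefore
\[
|\theta(w)-\theta_0|\le\epsilon\big(2\pi+|\pi_c-\tfrac12|\big)\le\frac{4\epsilon\sqrt J}{\gamma a}\rho(w)\le\Lambda\rho(w).
\]

\emph{Total variation.} Only the target's sample depends on the prior. On $\XM$, we have $m_0=\mu+\sum_jf_{j,u_j}$, where $\mu=f(ao/(2\sqrt J),0)$. The function $f_{j,u}$ is linear in $u$ and is supported on the cubes of block $j$. For unit $u$, its norm is $a_*=a/(2J)$. Given the covariates, the outcomes in different blocks are independent under either prior. The outcomes outside all blocks are independent of these and have the same law under both priors.

Take as reference the law of independent Bernoulli outcomes with means $\mu_i=\mu(X_{0i})$. Under it, the variables $\zeta_i=(Y_{0i}-\mu_i)/(\mu_i(1-\mu_i))$ are independent and centered given the covariates, with variance at most $16/3$. The outcomes in block $j$ have density $\E_\pm\prod_i(1+f_{j,u}(X_{0i})\zeta_i)$, where $\E_\pm$ averages over $u\in U_\pm$. The difference between the two densities is
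\[
\Delta_j=\sum_{A\subset\{1,\dots,n\}}c_A\prod_{i\in A}\zeta_i,\qquad c_A=(\E_+-\E_-)\prod_{i\in A}f_{j,u}(X_{0i}).
\]
By property (c), $c_A=0$ for $|A|<q$. The covariates have density $2$ on $\XM$, so Jensen's inequality gives $\E c_A^2\le4(2a_*^2)^{|A|}$. The products $\prod_{i\in A}\zeta_i$ are conditionally orthogonal. Using $\binom nl\le(en/q)^l$ for $l\ge q$, together with $32e/3\le30$ and $30na_*^2\le\tau^2q$, we get
\[
\E\Delta_j^2\le4\sum_{l\ge q}\binom nl\Big(\frac{32a_*^2}3\Big)^l\le4\sum_{l\ge q}\tau^{2l}\le16\tau^{2q}.
\]
The total variation distance between the two data distributions is thus at most
\[
\tfrac12\sum_j\E|\Delta_j|\le2J\tau^q\le\tfrac14.
\]

\emph{Invertibility.} Choose smooth orthonormal functions $\varphi_1,\dots,\varphi_K$, compactly supported in the interior of $\XM$ and orthogonal to $1$, $\bar m$ and every $\phi_l$. Add $\sigma\varphi_k$ to source $k$, keeping the priors on the weights. For $\sigma>0$, the matrix $H$ becomes invertible. The function $\theta(w)$ is unchanged and $\rho(w)$ can only increase, so stability persists. For small $\sigma$, Assumption \ref{a:sample} still holds, and by continuity the total variation distance is at most $1/2$. Le Cam's method gives $\cR_n\ge\epsilon/4$, which is the claim.
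\end{pf}

\begin{lemma}\label{l:pairs}
(i) For each integer $q\ge2$, there is a $(2,2q,q,2/q^2)$-pair.

(ii) For each integer $q\ge1$, there is a $(10q,64^q,q,1/5)$-pair.
\end{lemma}

\begin{pf}
(i) Take the even and the odd vertices of a regular $2q$-gon on the unit circle. Property (b) holds because $1-\cos(\pi/q)\ge2/q^2$. On the circle, a polynomial of degree less than $q$ is a trigonometric polynomial of degree less than $q$. Its average over any regular $q$-gon equals its constant Fourier coefficient, which gives (c).

(ii) We use the Gilbert--Varshamov counting argument. The binary entropy of $1/10$ is less than $0.47$, so a Hamming ball of radius $q$ in $\mathbb F_2^{10q}$ has at most $2^{4.7q}$ points. A fixed nonzero word is orthogonal to $5q$ independent uniform words with probability $2^{-5q}$. Hence there is a linear code with at most $2^{5q}$ words whose dual contains no nonzero word of weight at most $q$. The balls of radius $q$ around its words cover at most $2^{9.7q}$ points. So some coset lies at distance more than $q$ from the code.

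Let $U_+$ and $U_-$ be the images of the code and this coset under $x\mapsto(10q)^{-1/2}((-1)^{x_i})_i$. Then (a) holds, and inner products between the two sets are at most $1-2q/(10q)=4/5$. A monomial of degree less than $q$ is a constant multiple of a character of $\mathbb F_2^{10q}$ of weight less than $q$. That character is either trivial or averages to zero on every coset. This gives (c).
\end{pf}

The next two proofs use the following facts. First, $\cC\le L\min\{K_0,K_1\}$, since $\binom Kj\le K^j$. Second, if $1\le J\le\cC/L$, then $J\le K$ and $(JL)^{2+2s/d}\le nL$. These imply
\begin{equation}\label{e:balance}
\log(4J)\le L,\qquad\frac{(JL)^{-s/d}}{\sqrt J}\ge\sqrt{\frac{JL}n}.
\end{equation}

\begin{pf}[Proof of the Lower Bound in Theorem \ref{t:main}]
We have $\delta\le L^{1/2}n^{-2s/(4s+d)}$. If $\cC<4L^2$, then $\psi\lesssim Ln^{-2s/(4s+d)}$, and Lemma \ref{l:ingster} suffices.

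Otherwise let $q=\lceil L\rceil$ and $J=\lfloor\cC/(4L^2)\rfloor\ge1$. Then $2\le q\le2L$ and $J\le\min\{K_0,K_1\}/(4L)$. Hence $J<K_1$ and $2qJ\le K_0$. Lemma \ref{l:blocks}, Lemma \ref{l:pairs}(i) and (\ref{e:balance}) give
\[
\cR_n\gtrsim\min\{1,\Lambda L^{-2}\sqrt{JL/n}\}\gtrsim L^{-5/2}\min\{1,\Lambda\sqrt{\cC/n}\}.
\]
Together with Lemma \ref{l:ingster}, this proves the bound.
\end{pf}

\begin{pf}[Proof of Theorem \ref{t:sharp}]
Let $q=\lceil\alpha L/\log64\rceil$ and $J=\lfloor\cC/(2L)\rfloor\ge1$. Then $J\le K_1/2$ and $J\le n^{d/(2s+2d)}$. Since $64^q\le64(nK)^\alpha$, the hypothesis on $K_0$ gives $64^qJ\le K_0$. We apply Lemma \ref{l:blocks} with the pair from Lemma \ref{l:pairs}(ii). Here $\gamma=1/5$, and both $p=10q$ and $q$ are of order $L$, with constants depending on $\alpha$. By (\ref{e:balance}), $\cR_n\ge c_\alpha\min\{1,\Lambda\sqrt{JL/n}\}$. Finally, $JL\ge\cC/4$. The pool in Lemma \ref{l:blocks} is fixed, so revealing it to the estimator changes nothing.
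\end{pf}

\begin{pf}[Proof of Proposition \ref{p:ls}]
Let $D=K-1$ and $a=c_0D^{-s/d}$, and let $o_l$ be the $l$-th coordinate vector of $\R^D$. Set $m_l=f(ao_l,a/\sqrt D)$ for $l\le D$, and $m_K=\bar m$. Give each of the first $D$ sources weight $\sigma\in(0,1/(nK)]$, and give the rest to source $K$. All sources are relevant. Stability holds with $\Lambda=1$, because
\[
|\theta(w)-\theta_0|=aD^{-1/2}\Big|\sum_{l\le D}(w_l-\sigma)\Big|\le\rho(w).
\]

In terms of $y=(aw_l)_{l\le D}$, the objective equals $|y-\hat y|^2$ plus a constant, where
\[
\hat y_l=\frac1{2n}\sum_i\phi_l(X_{0i})Y_{0i}-\ip{\phi_l}{\bar m}.
\]
It is minimized over $\{y\ge0:\sum_ly_l\le a\}$. With $W=\sum_l\max\{\hat y_l,0\}$, the coordinates of the minimizer sum to $\min\{a,W\}$. Thus
\[
\theta(\tilde w)-\theta_0=D^{-1/2}(\min\{a,W\}-aD\sigma).
\]

The mean of $\hat y_l$ is $a\sigma\in[0,1/n]$. Each variable $\phi_l(X_{0i})Y_{0i}$ has variance of order one and fourth moment $O(D)$, where $D\le n$. So $\hat y_l$ has variance of order $1/n$ and fourth central moment $O(n^{-2})$. H\"older's inequality gives $\E|\hat y_l-\E\hat y_l|\gtrsim n^{-1/2}$. Hence $\E W\ge cD/\sqrt n$ and $\E W^2\le CD^2/n$, uniformly in $\sigma$. Since $\min\{a,W\}\ge W-W^2/a$,
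\[
\E\min\{a,W\}\ge\frac D{\sqrt n}\Big(c-\frac{CD^{1+s/d}}{c_0\sqrt n}\Big)\ge\frac{cD}{2\sqrt n}
\]
when $c_1$ is small. Taking $\sigma$ small enough completes the proof.
\end{pf}

\end{document}
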